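# How Many Activation Regions Does a Trained ReLU Network Occupy?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the number $M$ of activation regions occupied by the training data grows with the sample size $n$, for wide one hidden layer ReLU networks fitted to noisy responses with fixed weight decay. The answer involves the dimension $m$ of the data manifold and the dimension $\ell$ of the set of neuron directions that the population objective favors. We prove that every global minimizer has $M=O_P(n^{m\ell/(2\ell+3)})$. Capped at $n$, this order is attained on products of spheres, without logarithmic factors. A phase transition follows at $m=2+3/\ell$. Below it, typical training points share their regions with polynomially many others. Above it, all but a vanishing fraction are alone in their regions, although the generalization gap decays faster than $n^{-1/2}$. The critical dimension is three on spheres and five for additive targets on tori.

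## 1 Introduction

A ReLU network is linear on each activation region, so the number of regions containing training data is an appealing measure of its complexity. Kharel, Kuzborskij, Rebeschini and Abbasi-Yadkori [1] turn this idea into a generalization bound. They control the gap by an effective dimension $d_{\rm eff}$, and for data on an $m$-dimensional manifold they prove

$$d_{\rm eff}\le\gamma_{\rm pred}^{-2}\left[M+C_mA^{2/(m+2)}\lambda^{-m/(m+2)}\right].\tag{1}$$

Here $M$ counts occupied regions, $\gamma_{\rm pred}$ is a curvature factor, and $A$ collects local Lipschitz constants. They measure $M$ on a four-dimensional torus and leave its problem dependent control open.

Always $M\le n$, and the count indicates compression only if $M=o(n)$. We therefore ask: **as the sample grows, do training points keep sharing activation regions?**

**Setup.** The inputs $x_1,\dots,x_n\in\mathbb R^d$ are independent draws from a law $P$ with bounded support. The responses are $Y_i=f^\star(x_i)+\xi_i$, with $f^\star$ bounded and independent $N(0,\sigma^2)$ noise, $\sigma>0$. For fixed $\lambda>0$ and any width $q>n$, we consider global minimizers of

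$$\frac1{2n}\sum_i\bigl(f(x_i;\theta)-Y_i\bigr)^2+\frac\lambda2|\theta|^2,\qquad f(x;\theta)=\sum_{j=1}^qa_j(w_j\cdot x)_+ .$$

The normalization $q^{-1/2}$ in [1] amounts to rescaling $\lambda$. As there, $\mathrm{gen}$ is the loss on fresh responses at the same inputs minus the training loss.

A *region* is the closure of a cell of the arrangement $\{w_j^\perp:w_j\ne0\}$, and $M$ is the least number of regions covering the inputs. This is the count of [1] when no preactivation vanishes. An input is *isolated* if no region contains both it and another input.

Constants $c,C$ may depend on $d,P,f^\star,\sigma,\lambda$, but not on $n$ or $q$. Statements with $O_P$, $o_P$ and $\asymp_P$ hold uniformly over all global minimizers.

Representer theorems give a minimizer with at most $n+1$ units [2, 3]. More recent results bound the number of kinks through the number of linear dichotomies of the sample [4, 5]. Neither improves on $M\le n$. Other work counts regions at initialization [6], treats noiseless univariate classification [7], or studies the density of region boundaries [8]. To our knowledge, no growth rate for $M$ was known for multivariate networks trained on noisy data. Appendix C discusses further related work.

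### 1.1 Summary of contributions

1. **Effective dimension controls the occupied regions.** We prove $M\le C(1+d_{\rm eff})^m$, an inequality in the opposite direction to (1) (Proposition 2).

2. **A problem dependent upper bound.** We define a contact dimension $\ell$ from the population objective and prove $M=O_P(n^{m\ell/(2\ell+3)})$. No selection assumption, nondegenerate Hessian or activation margin is needed (Theorem 3).

3. **Matching lower bounds and a critical dimension.** For a family of additive targets on products of $\ell$-spheres, we determine $M$ up to constants (Theorem 4 and Table 1).

4. **Isolation under any training algorithm.** On spheres, accuracy alone forces a shallow network to isolate its training points (Theorem 6).

*Table 1. The order of $M$ in Theorem 4. "Isolated" means that all but $o_P(n)$ inputs are isolated.*

| Inputs | $m=1$ | $m=2$ | $m=3$ | $m=4$ | $m=5$ | $m\ge6$ |
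|---|---|---|---|---|---|---|
| Torus $(S^1)^m$ | $n^{1/5}$ | $n^{2/5}$ | $n^{3/5}$ | $n^{4/5}$ | $n$ | isolated |
| Sphere $S^m$ | $n^{1/5}$ | $n^{4/7}$ | $n$ | isolated | isolated | isolated |

## 2 Contact Dimension and Region Bound

### 2.1 The directions favored by the population objective

Let $\mathbb S$ be the unit sphere of $\mathbb R^d$. For a signed measure $\nu$ on $\mathbb S$ with total variation $\|\nu\|$, put $T\nu(x)=\int(w\cdot x)_+\,d\nu(w)$. The *measure of a network* is $\sum_{w_j\neq0}a_j|w_j|\delta_{w_j/|w_j|}$.

We use the standard convex reformulation [2, 3]. By the AM–GM inequality and Carathéodory's theorem, the measure $\hat\nu$ of a global minimizer minimizes

$$\hat Q(\nu)=\frac1{2n}\sum_i\bigl(T\nu(x_i)-Y_i\bigr)^2+\lambda\|\nu\|,$$

and each nonzero unit points along an atom of $\hat\nu$. Conversely, every minimizer of $\hat Q$ with at most $q$ atoms arises in this way.

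Let $\nu_\lambda$ minimize the population objective $\frac12\|T\nu-f^\star\|_{L^2(P)}^2+\lambda\|\nu\|$. It exists by weak compactness, and $f_\lambda=T\nu_\lambda$ is unique in $L^2(P)$. Its *certificate* is

$$\eta(w)=\lambda^{-1}\,\mathbb E\bigl[(f^\star-f_\lambda)(x)\,(w\cdot x)_+\bigr].$$

A measure $\nu$ is optimal exactly when the certificate formed from its residual satisfies

$$|\eta|\le1\ \text{ on }\mathbb S,\qquad\int\eta\,d\nu=\|\nu\|.\tag{2}$$

The same criterion, with empirical residuals and averages, applies to $\hat Q$. Thus population neurons sit where $|\eta|$ touches one.

**Definition 1 (Contact dimension).** The problem has *contact dimension at most $\ell$* if there is $C_0$ with the following property. For every $0<r\le1$, the set

$$A_r=\{w\in\mathbb S:|\eta(w)|\ge1-r^2\}$$

is covered by at most $C_0r^{-\ell}$ balls of radius $r$ whose centers $v$ satisfy $P(|v\cdot x|\le r|x|)\le C_0r$.

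If $P$ has a bounded density on $S^m\subset\mathbb R^{m+1}$, this holds with $\ell=m$ for every target and every $\lambda$. Section 3 shows that $\ell$ can be much smaller than $m$.

### 2.2 From effective dimension to regions

Given the inputs, all minimizers share one fitted vector $h(Y)\in\mathbb R^n$. The map $h$ is the proximal map of a convex function. It is therefore 1-Lipschitz, and almost everywhere its derivative is symmetric with spectrum in $[0,1]$. We set

$$d_{\rm eff}=\|\nabla h(Y)\|_F^2\le\operatorname{tr}\nabla h(Y).$$

This is the effective dimension of [1] whenever their influence identity holds [1, Appendix A.7]. It remains defined when a unit is pinned to a data point.

**Proposition 2 (Region bound).** Let $\hat q$ be the rank of the feature matrix $((w_j\cdot x_i)_+)_{i,j}$. Almost surely, every global minimizer has $\hat q\le d_{\rm eff}$. If $P$ has a density on a connected smooth real algebraic manifold of dimension $m$, then also

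$$M\le C(1+\hat q)^m\le C(1+d_{\rm eff})^m .$$

*Proof sketch.* Every feature vector is fixed by $\nabla h$. A basis of $\hat q$ units cuts the manifold into $O(\hat q^m)$ classes, and the other units cannot split a class containing many inputs. See Appendix A.1.

### 2.3 The growth rate

**Theorem 3 (Upper bound).** Suppose the contact dimension is at most $\ell$, where $\ell\ge1$. Then

$$\mathbb E\,d_{\rm eff}\le Cn^{\ell/(2\ell+3)},\qquad\mathbb E\,\mathrm{gen}\le Cn^{-(\ell+3)/(2\ell+3)}.$$

Under the manifold hypothesis of Proposition 2,

$$M=O_P\bigl(n^{m\ell/(2\ell+3)}\bigr).$$

*Proof sketch.* Linearize the neurons around the centers in Definition 1. The linear parts span $O(r^{-\ell})$ dimensions, and the remainders have noise correlation $O(r^{3/2}\sqrt n)$. These costs balance at $r=n^{-1/(2\ell+3)}$. Stein's identity converts the result into a bound on $\operatorname{tr}\nabla h$. See Appendices A.2 and A.3.

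In particular, for bounded input densities, $M=O_P(n^{1/5})$ on the circle and $M=O_P(n^{4/7})$ on the two-sphere, for every bounded target.

## 3 How Data Geometry Decides Whether Regions Are Shared

### 3.1 Products of spheres

Let $x=(x^{(1)},\dots,x^{(K)})$ be uniform on $(S^\ell)^K\subset\mathbb R^{K(\ell+1)}$, so that $m=K\ell$. The case $K=1$ is a sphere, and $\ell=1$ is a torus. Consider targets

$$f^\star(x)=c_\star+\sum_{j=1}^K\varphi_j(x^{(j)}),\tag{3}$$

where each $\varphi_j$ is real analytic, nonconstant and even, meaning $\varphi_j(-z)=\varphi_j(z)$. Evenness is natural because the odd part of a bias free network is linear.

**Theorem 4 (Exact order and phase transition).** Fix $\lambda$ and the $\varphi_j$, and let $c_\star$ be sufficiently large. Then

$$M\asymp_P\min\bigl\{n,\;n^{m\ell/(2\ell+3)}\bigr\},\qquad d_{\rm eff}\asymp_Pn^{\ell/(2\ell+3)},\qquad\mathbb E\,\mathrm{gen}\asymp n^{-(\ell+3)/(2\ell+3)}.$$

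If $m>2+3/\ell$, all but $o_P(n)$ of the inputs are isolated.

The proof is in Appendix B.4. It shows that $|\eta|=1$ exactly on the union $\mathcal W$ of the $K$ coordinate spheres, consisting of the unit vectors supported on one block. Theorem 3 then gives the upper bounds. The lower bounds come from the next statement, in which $s=(\ell+3)/2$.

**Proposition 5 (Accuracy forces small regions).** Let $g$ have the form (3), with any constant term. Let $\varepsilon=\varepsilon_n\to0$ satisfy $\varepsilon^{-\ell/s}\log n=o(n)$. Put $\delta_n=\varepsilon^{\ell/s}$ if $K=1$, and $\delta_n=\max\{\varepsilon^{\ell/s},\varepsilon\}$ otherwise.

For each $\alpha>0$ there is $C_\alpha$ such that, for large $n$, the following holds with probability at least $1-\alpha$. For every network whose measure satisfies

$$\|T\nu-g\|_{L^2(P)}\le\varepsilon,\qquad\int\operatorname{dist}(w,\mathcal W)\,d|\nu|\le\varepsilon,\tag{4}$$

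1. the measure $\nu$ has at least $\varepsilon^{-\ell/s}/C_\alpha$ atoms, and
2. for all but $\alpha n$ indices $i$, every region containing $x_i$ contains at most $C_\alpha n\delta_n^m$ other inputs.

*Proof sketch.* Accuracy forces the directions to be nearly $r$-dense in each coordinate sphere, with $r\asymp\varepsilon^{1/s}$. A second moment estimate shows that their hyperplanes then enclose a typical point at scale $r^\ell$. Uniform convergence transfers this to the training inputs, on which the network may depend. See Appendices B.1–B.3.

### 3.2 Arbitrary training algorithms

For $K=1$ the second condition in (4) is automatic, so optimization plays no role.

**Theorem 6 (Isolation on spheres).** Let the inputs be uniform on $S^m$, $m\ge2$, and let $g$ be real analytic, even and nonconstant. Let $\varepsilon_n^2=o(n^{-(m+3)/m^2})$. Uniformly over all bias free one hidden layer ReLU networks with $\|f-g\|_{L^2(P)}\le\varepsilon_n$, of any width and with any weights, all but $o_P(n)$ inputs are isolated.

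The proof is in Appendix B.4. The usual minimax squared error for shallow networks is $n^{-(m+3)/(2m+3)}$ up to logarithms [9, 10]. It meets the hypothesis whenever $m\ge4$.

## 4 Discussion

Intrinsic dimension alone does not decide whether regions are shared. At $m=4$, the dimension of the region experiment in [1], Theorem 4 gives order $n^{4/5}$ on the torus and $(1-o_P(1))n$ on the sphere. In the second case the count has its largest possible value asymptotically, while the expected gap has order $n^{-7/11}$.

The curvature factor in (1) also matters. The Jacobian covariance $\widehat G$ has trace at most $C|\theta|^2=O_P(1)$, so its classical ridge effective dimension, at most $\operatorname{tr}\widehat G/\lambda$, stays bounded. In Theorem 4, any factor converting that quantity into $d_{\rm eff}$ must grow at least like $n^{\ell/(2\ell+3)}$.

Our results have limits. The upper bounds concern global minimizers of shallow networks, fixed $\lambda$ and Gaussian noise. Matching lower bounds are proved only for the family (3). It includes the even frequency torus targets of [1] after a large constant is added. At the critical dimension we obtain $M\asymp_Pn$, but we do not know whether $M/n$ converges.

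## Appendix A Upper Bound Proofs

### A.1 Proof of Proposition 2

Suppose $h$ is differentiable at $Y$. Let $v$ be an atom of $\hat\nu$ and put $\phi=((v\cdot x_i)_+)_i$. For small $|t|$, the measure $\hat\nu+t\delta_v$ has the same signs as $\hat\nu$. It also has the same residual when fitted to $Y+t\phi$. By the empirical form of (2), it is optimal for those responses. Hence $\nabla h(Y)\phi=\phi$. So $\nabla h(Y)$ has at least $\hat q$ eigenvalues equal to one, and $\hat q\le d_{\rm eff}$.

The weights of a minimizer lie in the span of the inputs, since projecting onto that span lowers the penalty. We may therefore assume that the manifold spans $\mathbb R^d$. It is connected and analytic, so it meets each proper subspace in a null set. Almost surely, any $d$ inputs are linearly independent.

Choose $\hat q$ units whose feature vectors form a basis, and classify the inputs by their signs in $\{-,0,+\}^{\hat q}$. On a fixed real algebraic set of dimension $m$, any $\hat q$ linear forms realize at most $C(1+\hat q)^m$ sign vectors [11]. It suffices to show that a class with at least $2d-1$ inputs lies in a single region.

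Take any nonzero unit $w$. On the inputs in the class, $(w\cdot x_i)_+=u\cdot x_i$ for some $u$, because every basis unit is linear there. Either $d$ of these inputs have $w\cdot x_i\le0$, which forces $u=0$, or $d$ of them have $w\cdot x_i>0$, which forces $u=w$. In both cases the whole class lies weakly on one side of $w^\perp$, and the sum of its inputs lies strictly on that side. The region containing this sum therefore contains the class. ∎

### A.2 Noise correlation near the contact set

From now on in this appendix, put

$$r=n^{-1/(2\ell+3)},\qquad k=r^{-\ell}=r^{3/2}\sqrt n,\qquad u_\nu=T\nu-f_\lambda .$$

Write $P_n$ for the empirical law of the inputs, and define

$$D(\nu)=\|\nu\|-\int\eta\,d\nu\ \ge\ \int(1-|\eta|)\,d|\nu|\ \ge\ r^2|\nu|(A_r^c).\tag{5}$$

We use three facts about standard Gaussian measure $\gamma$ and closed symmetric convex sets.

- The correlation inequality: $\gamma(\mathcal K\cap\mathcal K')\ge\gamma(\mathcal K)\gamma(\mathcal K')$ [12].
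- Anderson's inequality: $\gamma_E(\mathcal K\cap E)\ge\gamma(\mathcal K)$, where $\gamma_E$ is standard Gaussian measure on a subspace $E$.
- The bound $\int\operatorname{dist}(z,\mathcal K)^2d\gamma\le2\log(1/\gamma(\mathcal K))$, which is the transport inequality of [13] applied to $\gamma(\cdot\mid\mathcal K)$.

**Lemma 7.** Let $Z\sim N(0,I_n)$ be independent of the inputs. Under the hypothesis of Theorem 3, for fixed $c>0$ and $B\ge\|\nu_\lambda\|$,

$$\mathbb E\sup_{\|\nu\|\le B}\Bigl[\frac1n\sum_iZ_iu_\nu(x_i)-cP_nu_\nu^2-cD(\nu)\Bigr]\le\frac{Ck}n .$$

*Proof.* We may assume $n$ is large. Let $v_1,\dots,v_N$, with $N\le C_0k$, be the centers from Definition 1, and put $I_a=\{i:|v_a\cdot x_i|\le r|x_i|\}$. By Chernoff's bound, $\max_a|I_a|\le2C_0nr$ except with probability $Ne^{-C_0nr/3}$. The supremum is always at most $Cn^{-1}\sum_i|Z_i|$, so the exceptional event contributes negligibly. Fix inputs outside it.

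For $|w-v_a|\le r$, define the linearization remainder

$$\phi_{a,w}=\bigl((w\cdot x_i)_+-\mathbf 1\{v_a\cdot x_i>0\}\,w\cdot x_i\bigr)_{i\le n}.$$

It is supported on $I_a$ and vanishes at $w=v_a$. Its $i$th coordinate is a 1-Lipschitz function of $w\cdot x_i$. The Sudakov–Fernique comparison gives

$$\mathbb E\sup_{|w-v_a|\le r}|\langle Z,\phi_{a,w}\rangle|\le2r\,\mathbb E\Bigl|\sum_{i\in I_a}Z_ix_i\Bigr|\le Ck .$$

In the same way, $\mathbb E\sup_{|w|\le1}|\sum_iZ_i(w\cdot x_i)_+|\le C\sqrt n$.

For a large constant $C_1$, Markov's inequality shows that each of the symmetric convex sets

$$\mathcal K_a=\Bigl\{z:\sup_{|w-v_a|\le r}|\langle z,\phi_{a,w}\rangle|\le C_1k\Bigr\},\qquad\mathcal K_0=\Bigl\{z:\sup_{|w|\le1}\Bigl|\sum_iz_i(w\cdot x_i)_+\Bigr|\le C_1\sqrt n\Bigr\}$$

has Gaussian measure at least $1/2$. Their intersection $\mathcal K$ has measure at least $2^{-N-1}$.

Let $V$ be the span of the vectors $(\mathbf 1\{v_a\cdot x_i>0\}\,w\cdot x_i)_i$ over all $a$ and $w$, so that $\dim V\le dN$. Let $z$ be the point of $\mathcal K\cap V^\perp$ nearest to $Z$, and put $\zeta=|Z-z|$. The second and third Gaussian facts, applied in $V^\perp$, give

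$$\mathbb E\zeta^2\le dN+2(N+1)\log2\le Ck .$$

The correlation of $z$ with a neuron is at most $C_1k$ in absolute value for directions in $A_r$, and at most $C_1\sqrt n$ elsewhere. By (2), $\nu_\lambda$ is carried by $A_r$. Writing $Z=(Z-z)+z$ and using (5), we obtain

$$\frac1n\sum_iZ_iu_\nu(x_i)\le\frac{\zeta}{\sqrt n}(P_nu_\nu^2)^{1/2}+\frac{2BC_1k}n+C_1r^{\ell-1/2}D(\nu).$$

For large $n$ the last coefficient is below $c$. The supremum in the lemma is then at most $\zeta^2/(4cn)+2BC_1k/n$. ∎

### A.3 Proof of Theorem 3

Put $e=f^\star-f_\lambda$ and

$$\mathcal E(\nu)=\tfrac14(P_n+P)u_\nu^2+\lambda D(\nu).$$

By (2), $\lambda(\|\nu\|-\|\nu_\lambda\|)=\lambda D(\nu)+P(eu_\nu)$. Expanding $\hat Q(\hat\nu)\le\hat Q(\nu_\lambda)$ therefore gives, with $u=u_{\hat\nu}$,

$$\mathcal E(\hat\nu)\le\frac1n\sum_i\xi_iu(x_i)+(P_n-P)\bigl(eu-\tfrac14u^2\bigr).\tag{6}$$

The event $F=\{|\xi|^2\le2n\sigma^2\}$ fails with exponentially small probability. On $F$, the inequality $\lambda\|\hat\nu\|\le\hat Q(0)$ gives $\|\hat\nu\|\le B$ for a constant $B\ge\|\nu_\lambda\|$. Define the nonnegative variables

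$$\Xi_1=\sup_{\|\nu\|\le B}\Bigl[\frac1n\sum_i\xi_iu_\nu(x_i)-\tfrac14\mathcal E(\nu)\Bigr],\qquad\Xi_2=\sup_{\|\nu\|\le B}\Bigl[(P_n-P)\bigl(eu_\nu-\tfrac14u_\nu^2\bigr)-\tfrac14\mathcal E(\nu)\Bigr].$$

Lemma 7 gives $\mathbb E\Xi_1\le Ck/n$.

For $\Xi_2$, use Jensen's inequality to replace $P$ by an independent empirical law $P_n'$, leaving $D$ unchanged. The term $(P_n+P_n')u_\nu^2$ is invariant under swapping paired observations. With independent random signs $\epsilon_i$, symmetrization gives

$$\mathbb E\Xi_2\le2\,\mathbb E\sup_{\|\nu\|\le B}\Bigl[\frac1n\sum_i\epsilon_i\bigl(eu_\nu-\tfrac14u_\nu^2\bigr)(x_i)-\tfrac1{16}P_nu_\nu^2-\tfrac\lambda8D(\nu)\Bigr].$$

The maps $t\mapsto e(x_i)t-t^2/4$ have a common Lipschitz constant $L$ on the relevant bounded range. The contraction inequality, which allows any additive function of $\nu$ inside the supremum [14, Lemma 5], replaces them by $t\mapsto Lt$. Jensen's inequality then replaces $\epsilon_i$ by $\sqrt{\pi/2}\,Z_i$. Lemma 7 now gives $\mathbb E\Xi_2\le Ck/n$.

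On $F$, inequality (6) implies $\mathcal E(\hat\nu)\le\Xi_1+\Xi_2+\frac12\mathcal E(\hat\nu)$. Hence both $\mathcal E(\hat\nu)$ and $n^{-1}\sum_i\xi_iu(x_i)$ are at most $2(\Xi_1+\Xi_2)$, for every minimizer. In particular,

$$\|\hat\nu\|=O_P(1),\qquad\|T\hat\nu-f_\lambda\|_{L^2(P)}^2+D(\hat\nu)=O_P(k/n).\tag{7}$$

Since $|h(Y)|\le|Y|$, the event $F^c$ contributes negligibly to $\mathbb E\sum_i\xi_iu(x_i)$. Expanding the square loss and applying Stein's identity conditionally on the inputs, we obtain

$$n\,\mathbb E\,\mathrm{gen}=\sigma^2\,\mathbb E\operatorname{tr}\nabla h(Y)=\mathbb E\sum_i\xi_iu(x_i)\le Ck.\tag{8}$$

This proves both expectation bounds. Markov's inequality and Proposition 2 give the bound on $M$. ∎

## Appendix B Geometric Proofs

**Roadmap.** We first show that an accurate network has nearly dense directions, and then that dense directions enclose most points. These two lemmas give Proposition 5. Finally we compute the certificate on products of spheres.

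Let $\omega$ be the uniform probability measure on $S^\ell$, and let $T_0$ denote the operator $T$ on that sphere. The map $\rho\mapsto T_0(\rho\omega)$ multiplies spherical harmonics of degree $j$ by a number $b_j$. For even $j$, one has $b_j\ne0$ and $|b_j|\asymp(1+j)^{-s}$ [3, Appendix D].

Analyticity is equivalent to exponential decay of the harmonic components. Thus $\varphi_j=T_0(\rho_j\omega)$ for an even, analytic, nonconstant $\rho_j$.

### B.1 Accurate networks have dense directions

**Lemma 8.** Let $\rho$ be even and Lipschitz, and let $\mu$ be a signed measure with $\|T_0(\mu-\rho\omega)\|_{L^2(\omega)}\le\varepsilon$. Let $W=-W$ be finite, let $0<r<1$, and put $H=\{v:\operatorname{dist}(v,W)>r\}$. Then

$$\int_H|\rho|\,d\omega\le C_\ell\,\varepsilon r^{-s}+|\mu|(W^c)+r\operatorname{Lip}(\rho).$$

*Proof.* Let $\phi$ be the convolution of $\operatorname{sign}(\rho)\mathbf 1_H$ with a probability kernel proportional to $\kappa(|v-v'|^2/r^2)$. Here $\kappa\ge0$ is a fixed smooth bump supported in $(-1,1)$, with $\kappa(0)>0$. Then $\phi$ is even, vanishes on $W$, and satisfies $|\phi|\le1$. Consequently,

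$$\int\phi\rho\,d\omega\ge\int_H|\rho|\,d\omega-r\operatorname{Lip}(\rho),\qquad\Bigl|\int\phi\,d\mu\Bigr|\le|\mu|(W^c).$$

Derivatives of $\phi$ of order $j$ are $O(r^{-j})$. By interpolation, its Sobolev norm of order $s$ is $O(r^{-s})$. The eigenvalue estimate gives $\phi=T_0(\chi\omega)$ with $\|\chi\|_2\le C_\ell r^{-s}$. By symmetry of the kernel of $T_0$,

$$\Bigl|\int\phi\,d(\mu-\rho\omega)\Bigr|=\Bigl|\int\chi\,T_0(\mu-\rho\omega)\,d\omega\Bigr|\le C_\ell\,\varepsilon r^{-s}.\qquad∎$$

### B.2 Dense directions enclose most points

Fix a finite $1/8$-net $\mathcal N$ of $S^\ell$. Let $G(W,\delta)$ be the set of $z\in S^\ell$ with the following property: for every $u\in\mathcal N$ with $|u\cdot z|\le1/8$, some $v\in W$ satisfies

$$|v-u|\le3/8,\qquad\delta<v\cdot z<2\delta .$$

**Lemma 9.** For each $\alpha>0$ there is $\alpha'\in(0,1/2)$ with the following property. Suppose $W$ is finite,

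$$\omega\{v:\operatorname{dist}(v,W)>r\}\le\alpha',\qquad r^\ell/\alpha'\le\delta\le\alpha'.$$

Then $\omega(G(W,\delta))\ge1-\alpha$. Moreover, if $z\in G(W,\delta)$ and $z'\in S^\ell$ satisfy $|z'-z|\ge5\delta$, then some $v\in W$ has $v\cdot z>\delta$ and $v\cdot z'\le-\delta$.

*Proof.* The hypotheses force $r,\delta\to0$ as $\alpha'\to0$.

*Reduction.* Fix $u\in\mathcal N$ and let $U$ be the cap of radius $1/4$ about it. Put $H=\{\operatorname{dist}(\cdot,W)>r\}$, and let $p(v)$ be a nearest point of $W$ to $v$. Define

$$\psi_v(z)=\delta^{-1}\mathbf 1\{\delta<v\cdot z<2\delta\},\qquad\Phi=\int_{U\setminus H}(\psi_{p(v)}-\psi_v)\,d\omega(v).$$

Note that $\|\psi_v\|_1\le C$. If $|u\cdot z|\le1/8$, then $U$ contains a cap of radius $1/9$ centered on $z^\perp$. For small $\delta$ it follows that $\int_U\psi_v(z)\,d\omega(v)\ge c_0>0$.

If $z$ violates the defining condition for $u$, then $\psi_{p(v)}(z)=0$ for every $v\in U\setminus H$. Hence

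$$c_0\le|\Phi(z)|+\int_H\psi_v(z)\,d\omega(v).$$

Such points have measure at most $(\|\Phi\|_1+C\alpha')/c_0$. Since $\mathcal N$ is fixed, it suffices to show that $\|\Phi\|_1\to0$ uniformly as $\alpha'\to0$.

For $\ell=1$ this follows from $\|\psi_{p(v)}-\psi_v\|_1\le Cr/\delta\le C\alpha'$.

*Second moment for $\ell\ge2$.* Let $\Gamma(v,v')=\int\psi_v\psi_{v'}\,d\omega$, and let $\varsigma$ be the sine of the angle between $v$ and $v'$. The projection $z_0$ of a uniform point onto their span has density $c_\ell(1-|z_0|^2)^{(\ell-3)/2}$. In that plane the two slabs meet in a parallelogram of area $\delta^2/\varsigma$, lying within distance $4\delta/\varsigma$ of the origin.

Together with the trivial bound $\Gamma\le C/\delta$, this gives

$$\Gamma\le\frac C{\max\{\delta,\varsigma\}}.$$

It also shows that $\Gamma\to c_\ell/\varsigma$ as $\delta\to0$, uniformly on $\{\varsigma\ge t\}$ for each $t>0$.

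Put $\tau=p_\#(\mathbf 1_{U\setminus H}\omega)-\mathbf 1_{U\setminus H}\omega$. Then $\|\Phi\|_2^2=\iint\Gamma\,d\tau\,d\tau$, and every ball of radius $a$ has $|\tau|$-mass at most $C(a+r)^\ell$. Split $\Gamma$ using a continuous cutoff equal to zero on $\{\varsigma\le t\}$ and to one on $\{\varsigma\ge2t\}$.

The far part converges uniformly to a fixed continuous kernel. Since $p$ moves points of $U\setminus H$ by at most $r$, its double integral tends to zero uniformly.

For the near part, separate $\{\varsigma\le r\}$ and sum over dyadic shells. For $r\le t$, its double integral has absolute value at most

$$C\Bigl(\frac{r^\ell}\delta+\sum_{j\ge0:\,2^jr\le4t}(2^jr)^{\ell-1}\Bigr)\le C(\alpha'+t^{\ell-1}).$$

Letting $\alpha'\to0$ and then $t\to0$ proves the measure bound.

*Separation.* Write $z'=z\cos\beta-y\sin\beta$, with $y\perp z$ a unit vector and $\beta\in[0,\pi]$. Choose $u\in\mathcal N$ within $1/8$ of $y$. The definition of $G$ supplies $v$ with $\delta<v\cdot z<2\delta$ and $|v-y|\le1/2$, so $v\cdot y\ge7/8$.

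If $\beta\le\pi/2$, then $\sin\beta\ge5\delta/\sqrt2$, and $v\cdot z'\le2\delta-\frac78\sin\beta\le-\delta$. If $\beta>\pi/2$, then $v\cdot z'\le-\delta|\cos\beta|-\frac78\sin\beta\le-\delta$. ∎

### B.3 Proof of Proposition 5

Take $\alpha'$ from Lemma 9 for the value $\alpha/(4K)$.

*Step 1: directions.* Let $\pi(w)$ be a nearest point of $\mathcal W$ to $w$, and let $\mu_j$ be the part of $\pi_\#\nu$ on the $j$th coordinate sphere. By (4), $T\nu$ differs from $\sum_jT_0\mu_j(x^{(j)})$ by at most $\sqrt K\varepsilon$. Taking conditional expectations given $x^{(j)}$, we find real numbers $t_j$ with

$$\bigl\|T_0\bigl(\mu_j-(\rho_j+t_j)\omega\bigr)\bigr\|_2\le(1+\sqrt K)\varepsilon .$$

For a large constant $L$, consider the atoms $w$ within $L\varepsilon$ of $\mathcal W$ that project to the $j$th sphere. Let $W_j$ consist of the corresponding points $\pm\pi(w)$. Markov's inequality gives $|\mu_j|(W_j^c)\le1/L$.

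Put $r=L\varepsilon^{1/s}$ and $H_j=\{\operatorname{dist}(\cdot,W_j)>r\}$. Lemma 8 yields

$$\int_{H_j}|\rho_j+t_j|\,d\omega\le CL^{-s}+L^{-1}+o(1).$$

Every level set of $\rho_j$ is null, so $\sup_t\omega(|\rho_j+t|\le a)\to0$ as $a\to0$. We may therefore fix $L$, independently of the network, so that $\omega(H_j)\le\alpha'$ for large $n$. Balls of radius $r$ about $W_j$ then cover half the sphere. Hence $|W_j|\ge cr^{-\ell}$, which proves the first claim.

*Step 2: enclosure.* Replace $W_j$ by a maximal $r$-separated subset. It has at most $N=Cr^{-\ell}$ points, and its $2r$-neighborhood contains $H_j^c$.

Choose $\delta=L'\delta_n$ with $L'$ so large that $\delta\ge(2r)^\ell/\alpha'$. If $K\ge2$, require also $\delta>\sqrt KL\varepsilon$. For large $n$, Lemma 9 gives $\omega(G(W_j,\delta))\ge1-\alpha/(4K)$.

Suppose $x^{(j)}\in G(W_j,\delta)$ for every $j$, and $x'$ differs from $x$ by at least $5\delta$ in some block. Lemma 9 gives a projected direction separating the two points with margin $\delta$ on each side. Undoing the projection changes each preactivation by less than $\delta$, and changes nothing when $K=1$. So an actual unit strictly separates $x$ from $x'$.

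*Step 3: the sample.* A set $G(W,\delta)$ with $|W|\le N$ is determined by at most $N$ slabs and a bounded number of labels per slab. These sets realize at most $(Cn)^{CN}$ patterns on $n$ points. Since $N\log n=o(n)$, the Vapnik–Chervonenkis inequality gives uniform convergence of their empirical frequencies. With probability tending to one, Step 2 therefore applies to all but $\alpha n/2$ inputs, for every network satisfying (4).

Let $N_i$ count the other inputs within $5\delta$ of $x_i$ in every block. Then $\mathbb EN_i\le Cn\delta^m$. By two applications of Markov's inequality, with probability at least $1-\alpha/2$, at most $\alpha n/2$ indices have $N_i>4Cn\delta^m/\alpha^2$. Combining the two exceptional sets proves the second claim. ∎

### B.4 Proofs of Theorems 4 and 6

*Proof of Theorem 4.* For large $c_\star$, each density $\rho_j+(c_\star-\lambda/b_0)/(Kb_0)$ is positive. Placed on the coordinate spheres, these densities define a positive measure $\nu$ with $T\nu=f^\star-\lambda/b_0$. Its certificate is $\eta(w)=b_0^{-1}\mathbb E(w\cdot x)_+$.

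For $w\in\mathbb S$, put $t_j=|w^{(j)}|$ and $R=|\sum_jt_jx^{(j)}|$, viewing all blocks in one copy of $\mathbb R^{\ell+1}$. Rotation invariance gives $\eta(w)=\mathbb ER$. Also $R\le\sqrt K$, $\mathbb ER^2=1$, and

$$\mathbb E(R^2-1)^2=\frac2{\ell+1}\Bigl(1-\sum_jt_j^4\Bigr)\ge\frac{2(1-\max_jt_j)}{\ell+1}=\frac{\operatorname{dist}(w,\mathcal W)^2}{\ell+1}.$$

It follows that

$$1-\eta(w)=\tfrac12\mathbb E(R-1)^2\ge\frac{\operatorname{dist}(w,\mathcal W)^2}{2(\ell+1)(1+\sqrt K)^2}.\tag{9}$$

Thus $0\le\eta\le1$, with $\eta=1$ on $\mathcal W$. By (2), $\nu$ is a population minimizer.

By (9), $A_r$ lies within $Cr$ of $\mathcal W$. It can be covered by $Cr^{-\ell}$ balls of radius $r$ with centers in that neighborhood. For each center, the slab in Definition 1 is contained in a slab of width $O(r)$ in one block, so it has probability $O(r)$. The contact dimension is therefore at most $\ell$. Theorem 3 and $M\le n$ give all the upper bounds.

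For the lower bounds, put $k=n^{\ell/(2\ell+3)}$ and fix $\alpha>0$. Combine (5), (7), (9) and the Cauchy–Schwarz inequality. With probability at least $1-\alpha$, every minimizer satisfies (4) with $g=f_\lambda$ and $\varepsilon=C_\alpha\sqrt{k/n}$. Here $\varepsilon^{\ell/s}\asymp1/k$, so Proposition 5 applies. With probability at least $1-2\alpha$ it gives

$$M\ge\frac{(1-\alpha)n}{1+C_\alpha n\delta_n^m}.$$

If $\ell\le3$, then $\delta_n\asymp1/k$, so $M\ge c_\alpha\min\{n,k^m\}$. In this case $n\delta_n^m\to0$ exactly when $m>2+3/\ell$.

If $\ell\ge4$, then $m\ge4$ and $\delta_n\le\varepsilon=o(n^{-1/4})$, so again $n\delta_n^m\to0$.

Whenever $n\delta_n^m\to0$, Proposition 5 shows that at least $(1-\alpha)n$ inputs are isolated. Since $\alpha$ is arbitrary, the claims about regions follow.

Finally, take a minimizer with the fewest atoms. Its feature vectors are linearly independent. Otherwise we could move its coefficients along a linear dependency without changing the fit. The total variation would be locally affine, hence constant by optimality, and we could continue until an atom vanished.

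The first claim of Proposition 5 gives $\hat q\ge c_\alpha k$ for this minimizer. Proposition 2 then gives $d_{\rm eff}\ge c_\alpha k$, and (8) gives the lower bound on the expected gap. ∎

*Proof of Theorem 6.* Here $K=1$, $\ell=m$ and $\varepsilon_n=o(n^{-s/m^2})$. Enlarging $\varepsilon_n$ if necessary, assume $\varepsilon_n\ge n^{-s/m^2}/\log n$. Then $\varepsilon_n^{-m/s}\log n=o(n)$, because $m\ge2$. Also $n\delta_n^m=n\varepsilon_n^{m^2/s}\to0$. Apply Proposition 5 for every $\alpha>0$. ∎

## Appendix C Extended Related Work

**Rates and counts of linear pieces.** For $\ell=m$, the exponent of the gap in Theorem 3 is the known estimation exponent for shallow networks [9, 10]. Its replacement by the contact dimension and the results on occupied regions are the contributions here. In one dimension, $n^{1/5}$ agrees with the knot spacing in convex regression [15]. Counting pieces through Stein's identity goes back to Meyer and Woodroofe [16], and the inequality $\hat q\le d_{\rm eff}$ adapts the lasso calculation of [17].

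**Upper bound methods.** Quadratic decay of a certificate is familiar from spike deconvolution [18], where the contact set is finite. Definition 1 is modeled on the near-optimality dimension of [19]. The $r^{3/2}$ linearization error also underlies the approximation rates of [20]. Lemma 7 draws on the link between small ball probabilities and entropy [21], and Appendix A.3 uses offset symmetrization [22].

**Lower bound methods.** Lemma 8 is a localized form of the spherical harmonic method for lower bounds on zonotope approximation [23]. The second moment calculation in Lemma 9 follows the energy method of Kaufman [24]. Its role is to pass from the spacing $r$ of the directions to the much smaller diameter $r^\ell$ of a typical region. This step determines the critical dimension.
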